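# Gain-Scheduling by Copies: Bounded $\mathcal H_2$-Cost Can Require $pq$ Copies of a $p\times q$ Parameter Block

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full block scaling synthesis by lifting yields controllers that use both the plant's parameter block and its transpose. We show that the transpose cannot be traded for a few plain copies of the block. We construct plants with arbitrarily fast parameters, consisting of a real $p\times q$ matrix and one repeated scalar, for which the lifted synthesis certifies a squared $\mathcal H_2$-norm below $7(p+q)$. A controller with $pq$ copies achieves this bound. With fewer copies, the best worst-case cost over linear controllers of all finite orders is unbounded on the family. Conversely, for this block structure, $2pq+2$ copies recover every bound certified by the lifted synthesis, and $pq+2$ suffice if the performance output is a constant linear function of the state.

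## 1. Introduction

Gain-scheduled controllers for linear fractional representations (LFRs) come in two forms. In the classical form, a linear time-invariant (LTI) system is connected to one copy of the plant's block $\Delta$. This is the architecture of Packard (1994) and Apkarian and Gahinet (1995), and of the recent $\mathcal H_2$-design by Wu (2026). In the second form, used with full block scalings by Scherer (2000, 2001), the copy is replaced by a scheduling function that is part of the design.

Rösinger and Scherer (2020), cited as [RS] below, solve the $\mathcal H_2$-problem for full block scalings by linear matrix inequalities (LMIs). Rösinger and Scherer (2023) extend the method to nested systems. The scheduling function in [RS] is affine in $\Delta$ and $\Delta^T$, and hence already close to the classical form. Can a better construction remove the transpose, perhaps with a few more copies, more states or a moderate loss in performance? This matters if $\Delta$ stands for a routine or a directed network that can only be applied in the forward direction.

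Our main result is a negative answer with an exact threshold. We exhibit plants with $\Delta=\operatorname{diag}(V,\delta I)$, $V\in\mathbb R^{p\times q}$, whose cost stays bounded with one copy of $\Delta^T$ or with $pq$ copies of $\Delta$, but not with $pq-1$ copies. The lower bound concerns the true worst-case cost under arbitrarily fast parameter variation. It holds for linear controllers of any finite order and assumes no particular Lyapunov function or scaling.

We complement it with the upper bound $2pq+2$, which improves to $pq+2$ for a class of plants containing our examples. If $V$ is confined to a subspace, the same results hold with $pq$ replaced by an algebraic invariant of that subspace, at the price of one copy in the lower bound.

We are not aware of earlier lower bounds of this kind in gain-scheduling. The closest results come from transpose-free linear algebra. Dereziński et al. (2026) and Halikias et al. (2026) show that linear systems and low-rank approximation, respectively, require as many forward matrix-vector products as the matrix has columns. Such bounds cannot exceed $q$, since $q$ products reveal $V$ to an unrestricted algorithm. Ours is quadratic because the controller is linear in its signals. The difficulty is to show that neither controller memory, nor high gain, nor rational parameter dependence can replace the missing copies.

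**Outline.** Section 2 states the problem and the facts taken from [RS]. Section 3 contains the plant and the lower bound, whose proof is completed in Appendix A. Section 4 gives the upper bounds, and Section 5 some examples.

**Notation.** We write $\operatorname{He}(M)=M+M^T$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, spectral and Frobenius norms, and $e_i$ are the standard unit vectors.

## 2. Problem formulation

### 2.1 Plants and controllers with copies

Let $\mathbf V\ni0$ be a polytope of real matrices, and let $\Delta$ be any continuous signal with values in $\mathbf V$. We also write $\Delta$ for a point of $\mathbf V$. The plant is

$$
\begin{aligned}
\dot x&=A_{11}x+\hat A_{12}\hat w+B_1^pw_p+B_1u,\\
\hat z&=\hat A_{21}x+\hat A_{22}\hat w+\hat B_2^pw_p+\hat B_2u,\qquad \hat w=\Delta\hat z,\\
z_p&=C_1^px+\hat C_2^p\hat w+D_1u,\\
y&=C_1x+\hat C_2\hat w+D_2w_p .
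\end{aligned}\tag{1}
$$

Throughout, (1) is well-posed on $\mathbf V$ and structured as in [RS]. This means that $\Delta$ has two diagonal blocks, that $w_p$ does not directly enter the first, and that the output of the second directly enters neither the first nor $z_p$. Eliminating $\hat w$ gives $\dot x=A(\Delta)x+B^p(\Delta)w_p+B^u(\Delta)u$.

A controller is a finite-dimensional LTI system with inputs $(y,w_c)$ and outputs $(u,z_c)$, closed by $w_c=\Delta_c(\Delta)z_c$. Its cost is

$$
J=\sup_{\Delta(\cdot)}\ \limsup_{T\to\infty}\frac1T\int_0^T\mathbb E|z_p(t)|^2\,dt
$$

for unit white noise $w_p$ and zero initial state. We set $J=\infty$ unless the loop is well-posed on $\mathbf V$, exponentially stable uniformly in $\Delta(\cdot)$, and has no feedthrough from $w_p$ to $z_p$.

**Definition 1.** A controller *has $N$ copies* if $\Delta_c(\Delta)=I_N\otimes\Delta$. The infimum of $J$ over all such controllers is denoted by $\gamma_N$.

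No restriction is placed on the order, the gains or the feedthrough terms of these controllers.

### 2.2 Analysis and synthesis conditions

Let $\mathcal A,\mathcal B,\mathcal C$ be the $\Delta$-dependent matrices of a well-posed closed loop with state $x_e$ and zero feedthrough. Suppose that $\mathcal X\succ0$ and $Z\succ0$ satisfy

$$
\operatorname{He}(\mathcal X\mathcal A)+\gamma^{-1}\mathcal X\mathcal B\mathcal B^T\mathcal X\prec0,\qquad \mathcal C^TZ^{-1}\mathcal C\prec\mathcal X,\qquad \operatorname{tr}Z<1 \tag{2}
$$

on $\mathbf V$. Then the loop is stable and the state covariance stays below $\gamma\mathcal X^{-1}$, so that $J<\gamma$.

Put $w_e=(\hat w,w_c)$, $z_e=(\hat z,z_c)$ and $\Delta_e=\operatorname{diag}(\Delta,\Delta_c)$. A full block scaling is a quadratic form $\pi$ with $\pi(\Delta_ez,z)>0$ for all $z\ne0$ and $\Delta\in\mathbf V$. It certifies well-posedness and the matrix inequalities in (2) if

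$$
\begin{aligned}
2x_e^T\mathcal X\dot x_e+\pi(w_e,z_e)&<\gamma|w_p|^2&&\text{for }(x_e,w_e,w_p)\ne0,\\
z_p^TZ^{-1}z_p+\pi(w_e,z_e)&<x_e^T\mathcal Xx_e&&\text{for }(x_e,w_e)\ne0,\ w_p=0.
\end{aligned}\tag{3}
$$

We write LMI($\gamma$) for the synthesis conditions in [RS, Section 4]. They involve the lifted block

$$
\Delta_l=\begin{pmatrix}-I&2\Delta\\0&I\end{pmatrix},\qquad \Delta_l^2=I .
$$

For $w=(\hat w,\zeta)$, let $f,g,h$ be the linear functions of $(x,w,w_p,u)$ that return $\dot x$, $(\hat w,2\hat z-\zeta)$ and $y$ according to (1). Then $w=\Delta_lg$ is equivalent to $\zeta=\hat z$ and $\hat w=\Delta\hat z$. We use three facts.

**(F1)** Let (3) hold with $\operatorname{tr}Z<1$ for a controller with the zero pattern of [RS]. If $\pi(\cdot,0)$ is negative definite and $\pi(0,\cdot)$ is positive definite, then LMI($\gamma$) is feasible. See [RS, Sections 3.5 and 4] and Rösinger and Scherer (2023, Lemma 1). The pattern is met, in particular, if $\Delta_c$ consists of two square diagonal blocks and $(u,z_c)$ depends only on the controller state.

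**(F2)** If LMI($\gamma$) is feasible, then (3) holds with $\operatorname{tr}Z<1$ for a controller with

$$
\Delta_c=U_1\begin{pmatrix}Q_2\Delta_l\tilde Q+\Delta_l^T&0\\ Q_3\Delta_l\tilde Q+\Delta_l^T&Q_3\Delta_l+\Delta_l^TQ_2\end{pmatrix}U_2. \tag{4}
$$

All coefficients are constant, and $U_1,U_2$ are lower block-triangular. The closed-loop feedthrough vanishes for every lower block-triangular $\Delta_c$. See [RS, Sections 2.1, 3.4 and Appendix A].

**(F3)** A solution of LMI($\gamma$) contains symmetric $X,Y,\tilde Q,Q_3$ and matrices $M_1,M_2,L_1,L_3$ with

$$
\mathbf X:=\begin{pmatrix}Y&I\\I&X\end{pmatrix}\succ0,\qquad \operatorname{He}(\Delta_l\tilde Q)\succ0,\qquad\operatorname{He}(Q_3\Delta_l)\succ0\quad\text{on }\mathbf V .
$$

Two principal submatrices of the LMIs state that, for nonzero $(a,\alpha,w_p)$ and $(b,\beta,w_p)$,

$$
2a^Tf+2\alpha^Tg<\gamma|w_p|^2\quad\text{at }(Ya,\tilde Q\alpha,w_p,M_1a+M_2\alpha), \tag{5}
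$$

$$
2b^T(Xf+L_1h)+2\beta^T(Q_3g+L_3h)<\gamma|w_p|^2\quad\text{at }(b,\beta,w_p,0). \tag{6}
$$

If $D_1=0$, a third one states that

$$
(C_1^pY\ \ C_1^p)^TZ^{-1}(C_1^pY\ \ C_1^p)\prec\mathbf X,\qquad\text{where }Z\succ0,\ \operatorname{tr}Z<1 . \tag{7}
$$

**Problem 2.** How large must $N$ be for feasibility of LMI($\gamma$) to imply $\gamma_N<\gamma$, or at least $\gamma_N\le c\gamma$ with $c$ depending only on the block structure?

### 2.3 The transposition number

**Definition 3.** Let $\mathbf L\subseteq\mathbb R^{p\times q}$ be a subspace. Let $\mathcal T_m$ be the set of matrix-valued linear maps on $\mathbf L$ that are limits of maps $V\mapsto L(I_m\otimes V)M$. The *transposition number* $\nu(\mathbf L)$ is the least $m$ for which $V\mapsto V^T$ belongs to $\mathcal T_m$.

Following Choi (1975), we associate with a linear map $\Psi$ on $\mathbb R^{p\times q}$ the block matrix $\operatorname{Ch}\Psi=(\Psi(e_ie_j^T))_{i,j}$.

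**Lemma 4.** If $\mathbf L=\mathbb R^{p\times q}$, then $\operatorname{rank}\operatorname{Ch}\Psi\le m$ for all $\Psi\in\mathcal T_m$, and $\nu(\mathbf L)=pq$.

*Proof.* For $\Psi(V)=LVM$, the blocks are $(Le_i)(e_j^TM)$, so the rank is at most one. Sums and limits give the first claim. The Choi matrix of transposition is a permutation matrix of size $pq$, and $V^T=\sum_{i,j}(e_je_i^T)V(e_je_i^T)$. ∎

We will use the following *substitution*. With $\nu=\nu(\operatorname{span}\mathbf V)$, a copy of $\Delta^T$ can be approximated, uniformly on $\mathbf V$, by $L(I_\nu\otimes\Delta)M$. Since $\mathbf V$ is compact, a sufficiently close approximation preserves well-posedness and (2).

## 3. A plant that needs many copies

### 3.1 Construction and main result

Fix a nonzero subspace $\mathbf L\subseteq\mathbb R^{p\times q}$ and put $n=p+q$. Let $\mathbf W\subset\mathbf L$ be a polytope of matrices of norm at most one that is a neighborhood of $0$ in $\mathbf L$. The value set is the polytope

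$$
\mathbf V=\{\operatorname{diag}(V,\delta I_n)\mid 0\le\delta\le1,\ V\in\delta\mathbf W\}.
$$

We have $\nu(\operatorname{span}\mathbf V)=\nu(\mathbf L)$. One inequality follows by restriction to $\delta=0$, and the other because $\delta I_n$ can be read off any copy.

For $\varepsilon,\tau>0$, $x=(x_1,x_2)\in\mathbb R^p\times\mathbb R^q$ and $w_p=(w_1,w_2)$, consider

$$
\begin{aligned}
\dot x_1&=\tau(-\varepsilon x_1+Vx_2)+\sqrt{\tau\varepsilon}\,w_1,&\qquad y&=\delta x_1,\\
\dot x_2&=\tau(-\varepsilon x_2+\delta u)+\sqrt{\tau\varepsilon}\,w_2,& z_p&=x .
\end{aligned}\tag{8}
$$

This is of the form (1) with $\hat z=(x_2,u,x_1)$. The factor $\tau$ only sets the unit of time. Scaling the state equation of each controller in the same way shows that $\gamma_N$ does not depend on $\tau$.

**Theorem 5.** Let $\nu=\nu(\mathbf L)$. The plant (8) has the following properties.

(a) For every $\varepsilon>0$, a controller with $\Delta_c=\Delta^T$ achieves $J<7n$, and $\gamma_\nu<7n$. Moreover, LMI($7n$) is feasible if $\tau$ is sufficiently small, depending on $\varepsilon$.

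(b) If $N\le\nu-2$, then $\gamma_N\to\infty$ as $\varepsilon\to0$.

(c) If $\mathbf L=\mathbb R^{p\times q}$ and $N\le pq-1$, then $\gamma_N\to\infty$ as $\varepsilon\to0$.

For a full block $V$, the cost $\gamma_N$ thus stays bounded as $\varepsilon\to0$ if and only if $N\ge pq$.

### 3.2 A controller with one transposed copy

For $\delta=1$, the feedback $u=-V^Ty$ makes the coupling between $x_1$ and $x_2$ skew-symmetric, as in the error systems of adaptive control (Morgan and Narendra, 1977). The following dynamic version works for all $\delta$.

*Proof of Theorem 5(a).* First let $\tau=1$. With $\kappa=2/\varepsilon$, take

$$
\dot\xi=-\varepsilon\xi+\kappa(y-\delta\xi),\qquad \dot v=-\varepsilon v-\kappa\delta v-V^T\xi,\qquad u=\kappa v. \tag{9}
$$

This controller has $z_c=(\xi,v,\xi)$ and $w_c=\Delta^Tz_c$. We use the state $x_e=(x_1,r,e,v)$ with $r=x_2+v$ and $e=x_1-\xi$. For $w_p=0$, the closed loop is

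$$
\begin{aligned}
\dot x_1&=-\varepsilon x_1+V(r-v),& \dot r&=-\varepsilon r-V^T(x_1-e),\\
\dot e&=-(\varepsilon+\kappa\delta)e+V(r-v),\quad& \dot v&=-(\varepsilon+\kappa\delta)v-V^T(x_1-e).
\end{aligned}
$$

Since $\|V\|\le\delta\le1$, we obtain

$$
x_e^T\dot x_e=-\varepsilon|x_e|^2-\kappa\delta(|e|^2+|v|^2)+2e^TVr-2x_1^TVv\le-(\varepsilon-\kappa^{-1})|x_e|^2 .
$$

Hence $\operatorname{He}\mathcal A\preceq-\varepsilon I$. Also $\mathcal B\mathcal B^T\preceq2\varepsilon I$ and $\mathcal C^T\mathcal C\preceq2I$. Therefore (2) holds with

$$
\mathcal X=3nI,\qquad Z=\tfrac{3}{4n}I,\qquad\gamma=7n.
$$

Substitution gives $\gamma_\nu<7n$.

For general $\tau$, multiply both state equations of (9) by $\tau$. Pad $V^T$ with zeros to a square matrix, so that the pattern in (F1) is met. The closed-loop LFR is

$$
\dot x_e=\tau(\mathcal A_xx_e+\mathcal A_ww_e)+\sqrt\tau\,\mathcal Bw_p,\qquad z_e=\mathcal C_zx_e,\qquad z_p=\mathcal Cx_e .
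$$

Since $z_e$ contains $x_1,x_2,\xi,v$, the matrix $\mathcal C_z$ has a left inverse $\mathcal C_z^+$. With $\chi=\mathcal C_z^+z$, define

$$
\pi_0(w,z)=-2\chi^T\mathcal X(\mathcal A_x\chi+\mathcal A_ww)-\gamma^{-1}|\mathcal B^T\mathcal X\chi|^2-\mu(|w|^2+|z|^2)+\lambda|z-\mathcal C_z\chi|^2 .
$$

For small $\mu>0$, (2) gives $\pi_0(\Delta_ez,z)>0$ on $\mathbf V$ for all nonzero $z$ in the range of $\mathcal C_z$. By compactness, this extends to all $z\ne0$ if $\lambda$ is large. The choice $\Delta=0$ shows that $\pi_0(0,\cdot)$ is positive definite, while $\pi_0(w,0)=-\mu|w|^2$.

Now take $\pi=\tau\pi_0$. The first inequality in (3) becomes

$$
-\gamma\,\big|w_p-\gamma^{-1}\sqrt\tau\,\mathcal B^T\mathcal Xx_e\big|^2-\tau\mu(|w_e|^2+|\mathcal C_zx_e|^2)<0,
$$

which is true. Further, $\pi_0(w,\mathcal C_zx_e)\le c|x_e|^2-\frac\mu2|w|^2$ with $c$ independent of $\tau$. Since $\mathcal C^TZ^{-1}\mathcal C\prec\mathcal X$, the second inequality in (3) holds for small $\tau$. Thus (F1) applies. ∎

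### 3.3 Steps of the lower bound

Appendix A proves (b) and (c) by examining a sequence of controllers with $N$ copies and bounded cost as $\varepsilon\to0$.

1. The value $\Delta=0$ disconnects the controller. This turns the bound on the average cost into a bound on the plant part of every transition matrix.
2. The scheduling channel has bounded rank. A finite-dimensional limit can therefore be extracted, even if the controller orders and gains diverge.
3. After all dissipation is projected out, the limit dynamics are reversible and bounded. Their generators are skew-symmetric, so they contain $V^T$ along with $V$.
4. For a full block, a rescaling shows that the plant's own copy does not help to form $V^T$.

**Remark 6.** The threshold is the same for the induced $L_2$-gain. Take $\tau=1$ and $z_p=\sqrt\varepsilon\,x$. For (9), the estimates above give $\frac{d}{dt}|x_e|^2\le-\frac14|z_p|^2+4|w_p|^2$, so the gain is at most $4$. By substitution, $\nu$ copies achieve a gain below $5$. Parts (b) and (c) hold for the optimal gain as well, as noted in Step 1 of Appendix A.

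## 4. Synthesis with few copies

The next result shows that transposition essentially accounts for all the copies that are needed. Its first part is read off (4). Its second part rearranges the controller into a full-information law and an observer driven by the worst-case disturbance, following the pattern of Doyle et al. (1989).

**Theorem 7.** Let LMI($\gamma$) be feasible for a plant (1), and let $\nu=\nu(\operatorname{span}\mathbf V)$.

(a) We have $\gamma_{2\nu+2}<\gamma$.

(b) If $\hat C_2^p=0$ and $D_1=0$, a controller of the plant's order with $\Delta_c=\operatorname{diag}(\Delta^T,\Delta,\Delta)$ achieves $J<\gamma$. Moreover, $\gamma_{\nu+2}<\gamma$.

*Proof.* (a) The middle factor in (4) maps $(v_1,v_2)$ to

$$
\big(Q_2\Delta_l\tilde Qv_1+\Delta_l^Tv_1,\ \ Q_3\Delta_l(\tilde Qv_1+v_2)+\Delta_l^T(v_1+Q_2v_2)\big).
$$

This takes two products with $\Delta$ and two with $\Delta^T$. The constant terms can be absorbed into the LTI part, because the loop is well-posed at $\Delta=0$. Substitution preserves the triangular structure and hence the zero feedthrough.

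(b) By (F3), the matrices $I-XY$, $\tilde Q$ and $Q_3$ are invertible. From its state $x_c$, the controller forms

$$
a=(I-XY)^{-1}x_c,\qquad d=\gamma^{-1}B^p(\Delta)^Ta .
$$

One copy of $\Delta^T$ delivers both $d$ and $A(\Delta)^Ta$. The controller then determines $\alpha$ and $\omega$ and updates its state by

$$
\begin{aligned}
u&=M_1a+M_2\alpha,& \tilde Q\alpha&=\Delta_l\,g(Ya,\tilde Q\alpha,d,u),\\
s&=(Ya,\omega,d,u),& \omega&=\Delta_l\big[g(s)+Q_3^{-1}L_3(h(s)-y)\big],
\end{aligned}
$$

$$
\dot x_c=-Xf(s)-L_1(h(s)-y)-A(\Delta)^Ta .
$$

Each algebraic loop uses one copy of $\Delta$. In the first loop, $g=\Delta_l\tilde Q\alpha$ and hence $\alpha^Tg\ge0$. A nonzero solution for $a=0$, $d=0$ would contradict (5), so this loop is well-posed. The second loop is well-posed by the same argument with (6).

Put $b=x-Ya$ and let $W=\binom ab^T\mathbf X\binom ab$, a positive definite form in $(x,x_c)$. From $\mathbf X\binom ab=\binom{x}{Xx+x_c}$ we get

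$$
\dot W=2a^T\dot x+2b^T(X\dot x+\dot x_c).
$$

The first loop evaluates the plant at the state $Ya$ with inputs $d$ and $u$. Thus (5) and $\alpha^Tg\ge0$ yield

$$
2a^T\big[\dot x-A(\Delta)b-B^p(\Delta)(w_p-d)\big]\le\gamma|d|^2 . \tag{10}
$$

Let $w$ be the lifted signal of the true plant. Put $\beta=w-\omega$ and $\sigma=(b,\beta,w_p-d,0)$. Subtracting the second loop from the plant equations gives

$$
Q_3g(\sigma)+L_3h(\sigma)=Q_3\Delta_l\beta,\qquad Xf(\sigma)+L_1h(\sigma)=X\dot x+\dot x_c+A(\Delta)^Ta .
$$

Since $\beta^TQ_3\Delta_l\beta\ge0$, (6) yields

$$
2b^T\big[X\dot x+\dot x_c+A(\Delta)^Ta\big]\le\gamma|w_p-d|^2 . \tag{11}
$$

If $(a,b,w_p)\ne0$, at least one of (10) and (11) is strict. Their sum is

$$
\dot W<\gamma|d|^2+2\gamma d^T(w_p-d)+\gamma|w_p-d|^2=\gamma|w_p|^2 .
$$

Together with (7) and $z_p=C_1^p(Ya+b)$, this is (2). Substitution gives $\gamma_{\nu+2}<\gamma$. ∎

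## 5. Examples

For blocks $\operatorname{diag}(V,\delta I_{p+q})$ with $V\in\mathbf L$, Theorems 5 and 7 answer Problem 2 as follows. The first column remains valid if any fixed loss factor $c$ is tolerated.

| Structure of $V$ | Copies necessary | Sufficient if $z_p=C_1^px$ | Sufficient for all plants (1) |
|---|---|---|---|
| $\mathbb R^{p\times q}$ | $pq$ | $pq+2$ | $2pq+2$ |
| nonzero subspace $\mathbf L$ | $\nu(\mathbf L)-1$ | $\nu(\mathbf L)+2$ | $2\nu(\mathbf L)+2$ |

Take $p=q=10$ and $\mathbf W=\{V\mid\sum|V_{ij}|\le1\}$. Then $\Delta$ has size $30\times30$ and $\mathbf V$ has 201 vertices. For each $\varepsilon$ and small $\tau$, the design in [RS] certifies $J<140$ with a scheduling function of size at most $120\times120$. A controller built from copies needs a block of size $3000\times3000$ to keep the cost bounded at all as $\varepsilon\to0$.

The number of parameters alone does not determine the answer. Symmetric matrices have $\nu=1$. So do square Toeplitz matrices, which are transposed by reversing the order of rows and columns. Four copies then always suffice. Upper triangular $r\times r$ matrices contain a full $k\times(r+1-k)$ block for each $k$, so they have $\nu\ge\lfloor(r+1)^2/4\rfloor$.

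## 6. Conclusion and outlook

The transposed block in the lifted design is not an artifact of the convexification. For arbitrarily fast parameters, a linear controller without it can need $pq$ copies of a $p\times q$ parameter to avoid an unbounded loss.

Three questions remain open. Our compactness argument gives no rate for the divergence of $\gamma_N$. It relies on the scalar $\delta$, and we do not know whether the threshold persists for (8) with $\delta\equiv1$. Finally, a factor of two separates our bounds for general performance outputs.

## Appendix A. Proof of Theorem 5(b) and (c)

The proof borrows two classical devices. The norm in Step 1 is built as in Rota and Strang (1960). The minimal idempotent in Step 3 is a finite-dimensional version of an idea used by de Leeuw and Glicksberg (1961) and Hamana (1979).

Put $m=N+1$, the number of copies of $V$ in the closed loop. All limits of sequences are taken along a fixed free ultrafilter on $\mathbb N$, so that every bounded sequence of matrices of fixed size converges.

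Let $\mathcal F$ be the class of matrix-valued rational functions $F=P/d$ on $\mathbf L$ with two properties:

- the matrix polynomial $P$ and the scalar polynomial $d\not\equiv0$ have degree at most $mp$;
- the derivative of $F$ at $V$ belongs to $\mathcal T_m$ whenever $d(V)\neq0$.

A function on a nonempty open subset of $\mathbf L$ is said to lie in $\mathcal F$ if it agrees there almost everywhere with a member of $\mathcal F$.

**Lemma 8.**

(i) With $\Lambda=I_m\otimes V$, every function $F_0+L(I-\Lambda D)^{-1}\Lambda M$ with constant $F_0,L,D,M$ lies in $\mathcal F$.

(ii) If $F\in\mathcal F$ and $\Theta,\Theta'$ are invertible with $\Theta\mathbf L\Theta'=\mathbf L$, then $F_0+LF(\Theta V\Theta')M$ lies in $\mathcal F$.

(iii) If $F_k\in\mathcal F$ have a common size and converge almost everywhere on a nonempty open set, then their limit lies in $\mathcal F$.

*Proof.* For (i), take $d=\det(I-\Lambda D)$. The derivative in the direction $U$ is $L(I-\Lambda D)^{-1}(I_m\otimes U)(I-D\Lambda)^{-1}M$. Part (ii) follows from the chain rule.

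For (iii), normalize the coefficient vector of $(P_k,d_k)$ to length one, and let $(P,d)\ne0$ be its limit. The limit function $F$ satisfies $P=dF$ almost everywhere on the open set, so $d\not\equiv0$. Wherever $d(V)\ne0$, the derivatives of $P_k/d_k$ converge to that of $P/d$. It remains to note that $\mathcal T_m$ is closed. ∎

In particular, a linear map in $\mathcal F$ belongs to $\mathcal T_m$.

Now let $\tau=1$. Suppose that $\varepsilon_k\to0$ and that the $k$-th plant has a controller with $N$ copies and $J\le J_0<\infty$. We must show that $m\ge\nu$, and that $m\ge pq+1$ if $\mathbf L=\mathbb R^{p\times q}$.

**Step 1** (*From bounded cost to contractions*).

Fix $k$ and drop this index. Let $E=(E_1\ E_2)$ embed the plant state $(x_1,x_2)$ into the closed-loop state space, so that

$$
\dot x_e=\mathcal A(\Delta)x_e+\sqrt\varepsilon Ew_p,\qquad z_p=E^Tx_e .
$$

For $\Delta=0$, plant and controller are disconnected. Hence $\mathcal A(0)E=-\varepsilon E$ and $E^T\mathcal A(0)=-\varepsilon E^T$.

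Let $\Phi$ be the transition matrix for a parameter signal of duration $T$ that vanishes at both ends. Add an idle interval with $\Delta=0$ and length $1/\varepsilon$ on each side, and repeat the result periodically. In the cost, retain only the noise that enters in the first idle interval and is observed in the second idle interval of the same period. This gives

$$
J_0\ge\frac{\varepsilon}{T+2/\varepsilon}\Big(\frac{1-e^{-2}}{2\varepsilon}\Big)^2\|E^T\Phi E\|_F^2\ge\frac{\|E^T\Phi E\|^2}{6(2+\varepsilon T)} .
$$

With $c_0=\sqrt{12J_0}$ we infer

$$
e^{-\varepsilon T}\|E^T\Phi E\|\le c_0 . \tag{A.1}
$$

Apart from well-posedness and stability, (A.1) is all that we use about the cost. It also holds in the setting of Remark 6. There, an input with energy arbitrarily close to $2|\xi|^2$ reaches $E\xi$ during a long idle interval. A final idle interval then produces the output energy $\frac12|E^T\Phi E\xi|^2$. So $c_0$ can be taken as twice the gain bound.

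For $V\in\mathbf W$, write $\mathcal A_V=\mathcal A(\operatorname{diag}(V,I))$. Since $\mathcal A$ is continuous on the compact convex set $\mathbf V$, both (A.1) and the stability estimate extend by approximation to all products $e^{t_1\mathcal A_{V_1}}\cdots e^{t_l\mathcal A_{V_l}}$, with $T=\sum t_i$. Define

$$
R(V)=\big((1+\varepsilon)I-\mathcal A_V\big)^{-1}=\int_0^\infty e^{-t}\,e^{-\varepsilon t}e^{t\mathcal A_V}\,dt .
$$

Let $S$ range over all finite products of such resolvents, including $I$. Averaging (A.1) gives $\|E^TSE\|\le c_0$, and stability gives $\rho:=\sup_S\|S\|<\infty$. In the norm

$$
\|x\|_*=\sup_S\big(|E^TSx|+\rho^{-1}|Sx|\big),
$$

each $R(V)$ is a contraction. Moreover, $\|E\xi\|_*\le(c_0+1)|\xi|$ and $|E^Tx|\le\|x\|_*$. These bounds do not depend on $k$.

Since $x_2$ is not measured and $u$ does not enter $\dot x_1$, we have $\mathcal A_VE_2=-\varepsilon E_2+E_1V$ and $E_1^T\mathcal A_V=-\varepsilon E_1^T+VE_2^T$. For $R=R(V)$, this reads

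$$
(1+2\varepsilon)RE_2=E_2+RE_1V,\qquad(1+2\varepsilon)E_1^TR=E_1^T+VE_2^TR . \tag{A.2}
$$

Finally, closing the $\delta$-channels at $\delta=1$ leaves an LFR $\mathcal A_V=\mathcal A_0+L_0(I-\Lambda D_0)^{-1}\Lambda M_0$ that is well-posed on $\mathbf W$. The matrix inversion lemma gives

$$
R(V)=R(0)+L(I-\Lambda D)^{-1}\Lambda M, \tag{A.3}
$$

with $L=R(0)L_0$, $M=M_0R(0)$ and $D=D_0+M_0R(0)L_0$. Here $M$ has $mq$ rows.

**Step 2** (*A finite-dimensional limit*).

Let $\mathfrak X$ be the ultraproduct of the normed state spaces. Its elements are the sequences $(x_k)$ with $\sup_k\|x_k\|_*<\infty$, normed by $\lim_k\|x_k\|_*$, where sequences at distance zero are identified. The maps $R(V)$, $E_i$ and $E_i^T$ pass to $\mathfrak X$ with the same bounds. They satisfy $E^TE=I$ and (A.2) with $\varepsilon=0$.

We write functionals on the left, like row vectors. Call $\psi\in\mathfrak X^*$ *elementary* if $\psi x=\lim_k\psi_kx_k$ for functionals $\psi_k$ of bounded dual norm. This property is preserved under right multiplication by $R(V)$.

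Let $\mathcal U$ consist of the elementary functionals for which each $\psi_k$ can be chosen in the row space of the $k$-th matrix $M$. Then $\dim\mathcal U\le mq$. Indeed, any $mq+1$ such sequences satisfy a linear relation with a unit coefficient vector for each $k$, and this relation passes to the limit. By (A.3),

$$
\psi\,(R(V)-R(0))\in\mathcal U\quad\text{for every elementary }\psi . \tag{A.4}
$$

Put $P_j=\frac1j\sum_{i=0}^{j-1}R(0)^i$. For $\varphi\in\mathfrak X^*$, define $\varphi^\sharp x=\lim_j\varphi P_jx$. The map $\sharp$ is a linear contraction with the following properties.

- We have $\varphi^\sharp R(0)=\varphi^\sharp$, because $\|P_jR(0)-P_j\|\le2/j$. Hence $\varphi^{\sharp\sharp}=\varphi^\sharp$.
- We have $\varphi^\sharp E_2=\varphi E_2$, and $\sharp$ fixes the rows of $E_1^T$. Both follow from (A.2) at $V=0$.

Let $\mathcal Z$ be the image under $\sharp$ of the span of $\mathcal U$ and the rows of $E_1^T$. This space is finite-dimensional. For $\varphi=\psi^\sharp\in\mathcal Z$ with $\psi$ elementary, the functional $\varphi(R(V)-R(0))$ is the pointwise limit of the bounded sequence $\psi P_j(R(V)-R(0))$. By (A.4), it lies in $\mathcal U$. Therefore

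$$
\varphi\,\Gamma(V):=(\varphi R(V))^\sharp=\varphi+\big(\varphi(R(V)-R(0))\big)^\sharp
$$

defines a contraction $\Gamma(V)$ of $\mathcal Z$ into itself.

Identify $\mathcal Z$ with a space of row vectors. The $\Gamma(V)$ then become square matrices whose products are uniformly bounded. Define the matrix $B$ by $\varphi B=\varphi E_2$, and let the rows of $C$ represent those of $E_1^T$. From (A.2) we obtain, with $\Gamma=\Gamma(V)$ and $R=R(V)$,

$$
\varphi(\Gamma-I)B=\varphi RE_1V,\qquad a^TC(\Gamma-I)=(a^TVE_2^TR)^\sharp,\qquad C\Gamma B=V+VE_2^TRE_1V .
$$

Thus there is a constant $c$ such that, for all $a,b$ and $V\in\mathbf W$,

$$
|(\Gamma-I)Bb|\le c|Vb|,\qquad|a^TC(\Gamma-I)|\le c|a^TV|,\qquad\|C\Gamma B-V\|\le c\|V\|^2 . \tag{A.5}
$$

Let $\psi_i^\sharp$, with $\psi_i$ elementary, be the chosen basis of $\mathcal Z$. Pick $x_l\in\mathfrak X$ dual to this basis. Then

$$
\Gamma(V)_{il}=\lim_j\lim_{j'}\ \psi_iP_{j'}R(V)P_jx_l .
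$$

For fixed $j,j'$, the matrix on the right is a limit over $k$ of the functions (A.3), multiplied on both sides by constant matrices. Three applications of Lemma 8(iii) show that $\Gamma\in\mathcal F$.

From now on we replace $\Gamma$ by its rational representative $P/d$. By continuity, the contraction property and (A.5) hold on the set $\mathbf W'$ of all $V$ in the relative interior of $\mathbf W$ with $d(V)\ne0$.

**Step 3** (*The limit contains $V^T$*).

Let $\mathcal S$ be the closed convex hull of all products of matrices $\Gamma(V)$, $V\in\mathbf W'$, including $I$. Both $\mathcal S$ and

$$
\mathcal S_0=\{S\in\mathcal S\mid SB=B,\ CS=C\}
$$

are compact convex semigroups. Choose an idempotent $\Pi\in\mathcal S_0$ of least rank. We claim that

$$
\Pi S\Pi=\Pi\quad\text{for all }S\in\mathcal S_0 . \tag{A.6}
$$

Indeed, $\Pi S\Pi$ is power-bounded. The averages of its powers therefore converge to an idempotent in $\mathcal S_0$ whose range is the fixed space of $\Pi S\Pi$. This space lies in the range of $\Pi$, and equals it by minimality.

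Fix $V\in\mathbf L$ with $d(V)\ne0$. Then $tV\in\mathbf W'$ for all small $t\ne0$ of either sign. The function $t\mapsto\Gamma(tV)$ is rational and bounded near zero, so it extends analytically to $t=0$. By (A.5), its value there lies in $\mathcal S_0$. Hence (A.6) gives

$$
\Pi\,\Gamma(tV)\,\Pi=\Pi+tG(V)+O(t^2)
$$

with a matrix $G(V)=\Pi G(V)\Pi$. Since $G(V)=\lim_j j\,(\Pi\Gamma(V/j)\Pi-\Pi)$, Lemma 8 shows that $G\in\mathcal F$. Using $\Pi B=B$, $C\Pi=C$ and (A.5), we get, with a new constant $c$ independent of $V$,

$$
CG(V)B=V,\qquad|G(V)Bb|\le c|Vb|,\qquad|a^TCG(V)|\le c|a^TV| . \tag{A.7}
$$

For every real $s\neq0$, positive or negative,

$$
\Pi e^{sG(V)}=\lim_j\big(\Pi\,\Gamma(sV/j)\,\Pi\big)^j\in\mathcal S .
$$

Thus the matrices $e^{sG(V)}=I-\Pi+\Pi e^{sG(V)}$, for all $s$ and all $V$ with $d(V)\neq0$, generate a group contained in the bounded set $I-\Pi+\mathcal S$. Its closure is a compact group and so preserves an inner product.

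After a change of basis, all $G(V)$ are therefore skew-symmetric. This change preserves $G\in\mathcal F$, and it preserves (A.7) up to the constant. We arrive at

$$
H(V):=\begin{pmatrix}C\\B^T\end{pmatrix}G(V)\begin{pmatrix}C^T&B\end{pmatrix}=\begin{pmatrix}H_1(V)&V\\-V^T&H_2(V)\end{pmatrix}\in\mathcal F . \tag{A.8}
$$

By Lemma 8(ii), the linear map $V\mapsto V^T$ lies in $\mathcal F$, and hence in $\mathcal T_m$. So $m\ge\nu$, which proves (b).

**Step 4** (*The exact count for a full block*).

Let $\mathbf L=\mathbb R^{p\times q}$. The blocks $H_1,H_2$ in (A.8) are skew-symmetric. By (A.7), they factor as $H_1(V)=V\Xi_1(V)$ and $H_2(V)=\Xi_2(V)V$ with uniformly bounded $\Xi_1,\Xi_2$.

For $\theta=1/j$, let $\Theta_r=\operatorname{diag}(1,\theta,\dots,\theta)\in\mathbb R^{r\times r}$ and $V_\theta=\Theta_pV\Theta_q$. Almost every $V$ satisfies $V_{11}\ne0$ and $d(V_\theta)\ne0$ for all $j$. For such $V$,

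$$
V_\theta-V_\theta e_1e_1^TV_\theta/V_{11}=\theta^2\big(V-Ve_1e_1^TV/V_{11}\big).
$$

So $V_\theta$ is within $O(\theta^2)$ of a matrix of rank one. Consequently, each $H_i(V_\theta)$ is within $O(\theta^2)$ of a matrix of rank at most one. The nonzero singular values of a real skew-symmetric matrix occur in pairs, which forces $\|H_i(V_\theta)\|=O(\theta^2)$. Since $\|\Theta_r^{-1}\|\le1/\theta$, we conclude that

$$
\begin{pmatrix}e_1^T&0\\0&\Theta_q^{-1}\end{pmatrix}H(V_\theta)\begin{pmatrix}\Theta_p^{-1}&0\\0&e_1\end{pmatrix}\ \longrightarrow\ \Psi(V):=\begin{pmatrix}0&V_{11}\\-V^T&0\end{pmatrix}.
$$

By Lemma 8, the linear map $\Psi$ belongs to $\mathcal T_m$. Its Choi matrix has $pq+1$ nonzero entries, no two of which share a row or a column. Lemma 4 gives $N+1=m\ge pq+1$, which proves (c). ∎
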